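\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\GL}{GL}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\tP}{\widetilde P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{Sliding-Window Product Kernels on Linear and Solvable Groups:
An Isoperimetric Dichotomy and Poincar\'e Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

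\begin{document}
\maketitle

\begin{abstract}
We study the conditionally resampled kernel associated with the product of a
length-$n$ sliding window of independent group elements. The step law is
finitely supported and symmetric, charges the identity, and generates an
infinite group $G$ that is linear over some field or virtually solvable. For
count vectors, which are commutative products, Xiang, Xin and Zhang found a
spectral gap of order $1/n$. We prove that, in the class above, this order
characterizes the virtually nilpotent groups. The conductance of the kernel is
$\Theta(n^{-1/2})$ if $G$ is virtually nilpotent and $\Theta(n^{-1})$ otherwise.
The Poincar\'e spectral gap is $\Theta(n^{-1})$ for virtually nilpotent groups,
$O(n^{-3/2})$ for the other virtually solvable groups, and $\Theta(n^{-2})$ for
all remaining linear groups. It follows that, in the same class, the $n$-step
law of the random walk satisfies a Poincar\'e inequality with constant $O(n)$
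exactly when $G$ is virtually nilpotent.
\end{abstract}

\tableofcontents

\section{Introduction}

A Poincar\'e inequality for a sliding window bounds the fluctuation of a window
statistic by its change under one shift. The best constant depends on how much
of the window the statistic is allowed to see. Xiang, Xin and Zhang~\cite{XXZ}
considered statistics of the count vector of a strictly positive reversible
finite Markov chain. They turned the stationary one-step law of the counts into
a Markov kernel and proved that its spectral gap has order $1/n$, where $n$ is
the window length. Their proof rotates the window, which is possible because a
count vector is a commutative product of its entries.

In this work we ask how much commutativity the order $1/n$ requires. Let $G$ be
an infinite group. We call a probability measure $\mu$ on $G$
\emph{admissible} if it is symmetric, $\mu(e)>0$, and its support $\Sigma$ is
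finite and generates $G$. Let $X_1,X_2,\ldots$ be independent with law $\mu$,
and set
\[
Y_t:=X_{t+1}X_{t+2}\cdots X_{t+n},
\qquad
\tP_n(y,y'):=\Pp(Y_1=y'\mid Y_0=y).
\]
The stationary law of $\tP_n$ is the convolution power $\mu_n:=\mu^{*n}$. When
$G$ is a matrix group, $Y_t$ is a sliding product of random matrices. We
estimate the Poincar\'e spectral gap $\Gap(\tP_n)$ and the conductance
\[
\Phi_n:=\min_{0<\mu_n(A)\le1/2}\Pp(Y_1\notin A\mid Y_0\in A).
\]
The latter measures how rarely a yes-or-no statistic of the product can change
as the window moves.

\subsection*{Background, main statement, and proof strategy}

A group has a property \emph{virtually} if a subgroup of finite index has it.
It is \emph{linear} if it embeds in $\GL_d$ of some field, of any
characteristic.

\begin{theorem}[Conductance and spectral gap of the product kernel]
\label{thm:main}
Let $\mu$ be an admissible measure on an infinite group $G$. The following hold
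for $n\ge2$, with constants depending only on $G$ and $\mu$.
\begin{enumerate}
\item[(i)] If $G$ is virtually nilpotent, then
\[
\Phi_n=\Theta(n^{-1/2}),\qquad \Gap(\tP_n)=\Theta(n^{-1}).
\]
\item[(ii)] If $G$ is virtually solvable but not virtually nilpotent, then
\[
\Phi_n=\Theta(n^{-1}),\qquad n^{-2}\le\Gap(\tP_n)\le Cn^{-3/2}.
\]
\item[(iii)] If $G$ has a finite-dimensional representation over some field
whose image is not virtually solvable, then
\[
\Phi_n=\Theta(n^{-1}),\qquad \Gap(\tP_n)=\Theta(n^{-2}).
\]
\end{enumerate}
\end{theorem}

These cases cover all infinite finitely generated groups that are linear or
virtually solvable. For these groups the conductance therefore has exactly two
possible orders. Part~(iii) does not need a faithful representation, so it also
applies to mapping class groups of closed orientable surfaces of positive genus
and to $\operatorname{Out}(F_r)$, $r\ge2$. We do not determine the exact order
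of the gap in part~(ii).

The theorem has a consequence that does not mention windows. Write
\[
\nabla F(x):=\max_{s\in\Sigma}|F(xs)-F(x)|.
\]

\begin{corollary}[A characterization of virtual nilpotence]
\label{cor:char}
Let $\mu$ be admissible on an infinite group $G$ that is linear or virtually
solvable. The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is virtually nilpotent.
\item[(b)] There is $C<\infty$ such that
$\Var_{\mu_n}(F)\le Cn\,\mu_{n-1}\bigl((\nabla F)^2\bigr)$ for all $n\ge2$ and
all $F:G\to\R$.
\item[(c)] There is $c>0$ such that $\Gap(\tP_n)\ge c/n$ for all $n\ge2$.
\end{enumerate}
\end{corollary}

\paragraph{Proof strategy.}
In the nilpotent case, the known Gaussian bounds determine $\mu_n$ in its tails
only up to exponentially large factors. We instead dominate the gradient of
$\mu_k$, for $k<n$, by the later kernel $\mu_{n-1}$ itself. This moves the mass
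of $\mu_n$ back to a ball of radius $O(\sqrt n)$ at cost $O(\sqrt n)$.

In the solvable case, the test function is an arithmetic height on an affine
group over a global field. It fluctuates on the scale $\sqrt n$. By the product
formula, its mean change under one shift is only $O(n^{-1/2})$.

In the remaining case, we associate with a matrix the set of all its plausible
middle factors. Plausibility is defined by finitely many norm thresholds. A
shift of the window essentially translates the thresholds by a bounded vector.
Randomizing them on the scale $n$ gives a statistic of energy $O(n^{-2})$.

For abelian $G$ the product is a function of the counts of the steps, so the
bound $\Gap(\tP_n)\ge1/n$ follows from the i.i.d.\ case of~\cite{XXZ}. Our steps
are independent, and Theorem~\ref{thm:main} does not contain their result for
Markov steps. The order $n^2$ is familiar from the heuristic for the
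slithering-snake dynamics, in which the whole path is observed~\cite{Sokal}.
Part~(iii) shows that observing only the matrix product already forces it.

Poincar\'e inequalities for heat kernel measures on nilpotent Lie groups were
proved by Driver and Melcher~\cite{DM} and Melcher~\cite{Melcher}. A
Cheeger-type inequality on the Heisenberg group is in~\cite{BBBC}. Those proofs
use pointwise gradient bounds for the diffusion semigroup. Our input is the
discrete heat kernel estimate of Hebisch and Saloff-Coste~\cite{HSC}, and the
division into a tail estimate and a ball estimate is in the spirit of Hebisch
and Zegarli\'nski~\cite{HZ}. Poincar\'e constants of time-$t$ laws also control
cutoff windows; see Pedrotti and Salez~\cite{PS}. We are not aware of an earlier
characterization such as Corollary~\ref{cor:char}.

The upper bounds use the structure theorems of Groves and
Breuillard~\cite{Groves,Breuillard}, Tits~\cite{Tits}, and Breuillard and
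Gelander~\cite{BG}, together with the limit theory of random matrix
products~\cite{BQ}. Meyerovitch and Yadin~\cite{MY} used the same affine
reduction, with related random walk estimates, to construct harmonic functions.
The localization of factors in Section~\ref{sec:linear} is a finite-time form of
geodesic tracking~\cite{KM}, and the rank-one approximation there is the one
behind the avalanche principle~\cite{GS}.

\subsection*{Organization of the paper}

Section~\ref{sec:notation} fixes conventions, and Section~\ref{sec:kernel}
records the basic properties of the kernel. Section~\ref{sec:nilpotent} proves
the Poincar\'e inequality and part~(i). Parts~(ii) and~(iii) are proved in
Sections~\ref{sec:solvable} and~\ref{sec:linear}. Section~\ref{sec:general}
deduces Corollary~\ref{cor:char} and discusses the hypotheses.

\section{Notation and conventions for the gap}
\label{sec:notation}

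Throughout, $\mu$ is admissible and $\mu_*:=\min_{s\in\Sigma}\mu(s)$. The word
length with respect to $\Sigma$ is $|x|$, and $B(r):=\{x:|x|\le r\}$. The support
of $\mu_n$ is $B(n)$. Positive constants $c,C$ may change from line to line and
never depend on $n$. For $F:G\to\R$, put
\[
\Delta F:=F(Y_1)-F(Y_0),\qquad \Dev_n(F):=\min_{b\in\R}\mu_n(|F-b|).
\]
The minimum is attained at any median of $F$.

The kernel $\tP_n$ need not be reversible. We use the Poincar\'e gap
\[
\Gap(\tP_n):=\inf_{\Var_{\mu_n}(F)>0}
\frac{\frac12\E[(\Delta F)^2]}{\Var_{\mu_n}(F)},
\]
which is the spectral gap of the reversible kernel $(\tP_n+\tP_n^*)/2$. By
stationarity this kernel also has conductance $\Phi_n$. Cheeger's
inequality~\cite[Chapter~13]{LP} therefore gives
\begin{equation}
\Phi_n^2/2\le\Gap(\tP_n).
\label{eq:cheeger}
\end{equation}
Integrating over the level sets of $F$ gives $\E|\Delta F|\ge2\Phi_n\Dev_n(F)$.
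Also $\Var_{\mu_n}(F)\ge\Dev_n(F)^2$. Hence, whenever $\Dev_n(F)>0$,
\begin{equation}
\Phi_n\le\frac{\E|\Delta F|}{2\Dev_n(F)},
\qquad
\Gap(\tP_n)\le\frac{\E[(\Delta F)^2]}{2\Dev_n(F)^2}.
\label{eq:test}
\end{equation}
Since $\Phi_n\le1$ and $\Gap(\tP_n)\le2$, upper bounds need only be proved for
large $n$.

\section{The conditionally resampled sliding-window product kernel}
\label{sec:kernel}

\subsection{The endpoint representation and universal bounds}

One transition from $y$ samples a word of length $n$ conditioned to have product
$y$, deletes its first letter, and appends a fresh one. With
$W:=X_2\cdots X_n\sim\mu_{n-1}$, the stationary pair is
\[
Y_0=X_1W,\qquad Y_1=WX_{n+1}.
\]
We also write $U_m:=X_1\cdots X_m$.

\begin{proposition}[Bounds valid on every group]
\label{prop:universal}
For $p\in\{1,2\}$ and every $F$,
\begin{equation}
\E|\Delta F|^p\ge\mu_*^2\,\mu_{n-1}\bigl((\nabla F)^p\bigr).
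\label{eq:endpoint}
\end{equation}
Moreover, $\Phi_n\ge1/(2n)$ and $\Gap(\tP_n)\ge1/n^2$.
\end{proposition}

\begin{proof}
For \eqref{eq:endpoint}, condition on $W$ and keep only the outcome in which
$X_1=e$ and $X_{n+1}$ attains the maximum defining $\nabla F(W)$. Next, $Y_0$ and
$Y_n$ are independent. By stationarity,
\[
\mu_n(A)\mu_n(A^c)=\Pp(Y_0\in A,\,Y_n\notin A)\le n\,\Pp(Y_0\in A,\,Y_1\notin A),
\]
and $2\Var_{\mu_n}(F)=\E[(F(Y_n)-F(Y_0))^2]\le n^2\E[(\Delta F)^2]$.
\end{proof}

\subsection{Subgroups of finite index}
\label{subsec:index}

Our test functions will be built on a subgroup $H\le G$ of finite index $q$. Fix
a set $T\ni e$ of representatives of the cosets $Hg$. For $a\in T$ and $y\in G$,
write
\[
ay=\omega(a,y)\,(a\cdot y),\qquad \omega(a,y)\in H,\quad a\cdot y\in T.
\]
The map $a\mapsto a\cdot y$ is a permutation of $T$, and
\begin{equation}
\omega(a,yz)=\omega(a,y)\,\omega(a\cdot y,z),
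\qquad
\omega(a,y)^{-1}=\omega(a\cdot y,y^{-1}).
\label{eq:cocycle}
\end{equation}
The set $\Sigma_H:=\{\omega(a,s):a\in T,\ s\in\Sigma\}$ is finite and symmetric,
and it generates $H$. In particular,
\begin{equation}
\omega(a,Y_0)\in\Sigma_H\,\omega(a\cdot X_1,W),
\qquad
\omega(a,Y_1)\in\omega(a,W)\,\Sigma_H.
\label{eq:shift}
\end{equation}
After summing over $a$, it thus suffices to control left and right
multiplication of $\omega(a,W)$ by elements of $\Sigma_H$.

\subsection{The Poincar\'e inequality on virtually nilpotent groups}

\begin{theorem}[Cheeger and Poincar\'e inequalities]
\label{thm:poincare}
Let $\mu$ be admissible on a virtually nilpotent group $G$. For all $n\ge2$ and
all $F:G\to\R$,
\begin{align}
\Dev_n(F)&\le C\sqrt n\,\mu_{n-1}(\nabla F),\label{eq:L1}\\
\Var_{\mu_n}(F)&\le Cn\,\mu_{n-1}\bigl((\nabla F)^2\bigr).\label{eq:L2}
\end{align}
\end{theorem}

\section{Proof of the lower bound}
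\label{sec:nilpotent}

In this section $G$ is virtually nilpotent, so that $|B(r)|\asymp r^D$ for
$r\ge1$ and some integer $D$. Hebisch and Saloff-Coste~\cite[Theorem~5.1]{HSC}
proved that there is $C_0\ge1$ such that, for all $m\ge1$,
\begin{align}
\mu_m(x)+\sqrt m\,\nabla\mu_m(x)
&\le C_0m^{-D/2}e^{-|x|^2/(C_0m)}
&&\text{for all }x,\label{eq:upper}\\
\mu_m(x)&\ge C_0^{-1}m^{-D/2}e^{-C_0|x|^2/m}
&&\text{for }|x|\le m/C_0.\label{eq:lower}
\end{align}
Fix an integer $K\ge2C_0^2$. The left side of \eqref{eq:upper} vanishes for
$|x|>m+1$. The two bounds therefore give, for all $x\in G$,
\begin{equation}
\mu_m(x)+\sqrt m\,\nabla\mu_m(x)\le Ce^{-c|x|^2/m}\mu_l(x),
\qquad Km\le l\le3Km.
\label{eq:dilate}
\end{equation}

\subsection{Two estimates and their consequences}

The first estimate compares $\mu_n$ with the law at an earlier time. The weight
on its right-hand side is $\mu_{n-1}$, with no dilation of time.

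\begin{proposition}[Transport to an earlier time]
\label{prop:transport}
Let $n\ge K$ and $n_0:=\lfloor n/K\rfloor$. For every $f:G\to\R$,
\[
\mu_n(f)-\mu_{n_0}(f)\le C\sqrt n\,\mu_{n-1}(\nabla f).
\]
\end{proposition}

The second is the standard Poincar\'e inequality on a ball.

\begin{lemma}[The central ball]
\label{lem:ball}
Fix $R\ge1$. Let $B:=B(\lceil R\sqrt n\rceil)$, and let $F_B$ be the uniform
average of $F$ over $B$. For all $n$ large in terms of $R$ and all $F$,
\[
n^{-D/2}\sum_{x\in B}|F(x)-F_B|\le C_R\sqrt n\,\mu_{n-1}(\nabla F).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
By \eqref{eq:dilate} with $m=n_0$ and $l=n$, we can fix $R$ such that
$\mu_{n_0}\le\frac12\mu_n$ outside $B$. On $B$ we have $\mu_{n_0}\le Cn^{-D/2}$.
Apply Proposition~\ref{prop:transport} to $f:=|F-F_B|$, for which
$\nabla f\le\nabla F$. This gives
\[
\mu_n(f)\le C\sqrt n\,\mu_{n-1}(\nabla F)+\tfrac12\mu_n(f)
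+Cn^{-D/2}\sum_{x\in B}f(x).
\]
Lemma~\ref{lem:ball} now yields \eqref{eq:L1} for large $n$. For each of the
finitely many remaining $n$, use $|F(x)-F(e)|\le\sum_{y\in B(n-1)}\nabla F(y)$
for $x\in B(n)$, and the positivity of $\mu_{n-1}$ on $B(n-1)$.

For \eqref{eq:L2}, let $b$ be a median of $F$, and let $g$ be $(F-b)_+$ or
$(F-b)_-$. Then $0$ is a median of $g^2$, and
\[
\nabla(g^2)(x)\le2\nabla F(x)\max_{s\in\Sigma}g(xs),
\qquad
\sum_x\mu_{n-1}(x)\max_{s\in\Sigma}g(xs)^2\le\mu_*^{-1}\mu_n(g^2).
\]
Applying \eqref{eq:L1} to $g^2$ and using Cauchy--Schwarz, we get
$\mu_n(g^2)\le Cn\,\mu_{n-1}((\nabla F)^2)$. Sum over the two choices of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $\mu_n(A)\le1/2$, then $\Dev_n(\1_A)=\mu_n(A)$. So
Theorem~\ref{thm:poincare} and \eqref{eq:endpoint} give both lower bounds.

For the upper bounds take $F(y):=|y|$, so that $|\Delta F|\le2$. Since $G$ is
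infinite, there is $x$ with $|x|=3\lceil\sqrt n\rceil$. By \eqref{eq:lower}, the
sets $B(\sqrt n)$ and $xB(\sqrt n)$ both have $\mu_n$-mass at least $c$ for large
$n$. We have $F\le\sqrt n$ on the first and $F\ge2\sqrt n$ on the second. Hence
$\Dev_n(F)\ge c\sqrt n$, and \eqref{eq:test} applies.
\end{proof}

\subsection{Proofs of the two estimates}

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
Let $n_0\le k\le n-1$, and put $j:=n-1-k$. By the symmetry of $\mu$,
\begin{align}
\mu_{k+1}(f)-\mu_k(f)
&=\sum_{x,s}\mu(s)\mu_k(x)\bigl(f(xs)-f(x)\bigr)\label{eq:inc1}\\
&=\frac12\sum_{x,s}\mu(s)\bigl(\mu_k(x)-\mu_k(xs)\bigr)\bigl(f(xs)-f(x)\bigr).
\label{eq:inc2}
\end{align}
If $j<K$, then $\mu_k\le\mu(e)^{-K}\mu_{n-1}$, and \eqref{eq:inc1} is at most
$C\mu_{n-1}(\nabla f)$.

If $j\ge K$, put $m:=\lfloor j/K\rfloor$ and $l:=j+m$. Then $1\le m\le n_0\le k$
and $Km\le l\le3Km$. By \eqref{eq:dilate},
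\[
\nabla\mu_k\le\mu_{k-m}*\nabla\mu_m
\le\frac C{\sqrt m}\,\mu_{k-m}*\mu_l
=\frac C{\sqrt m}\,\mu_{n-1}.
\]
So \eqref{eq:inc2} is at most $Cj^{-1/2}\mu_{n-1}(\nabla f)$. Summing over $k$
proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Put $r:=\lceil R\sqrt n\rceil$. Telescoping along a shortest word for each
$g\in B(2r)$ gives
\[
\sum_{x\in B}|F(x)-F_B|
\le\frac1{|B|}\sum_{g\in B(2r)}\sum_{x\in B}|F(xg)-F(x)|
\le2r\,\frac{|B(2r)|}{|B(r)|}\sum_{x\in B(3r)}\nabla F(x).
\]
The volume ratio is bounded. For large $n$, \eqref{eq:lower} gives
$\mu_{n-1}\ge c_Rn^{-D/2}$ on $B(3r)$.
\end{proof}

\section{Upper bounds in the solvable case}
\label{sec:solvable}

Assume now that $G$ is virtually solvable and not virtually nilpotent. A
\emph{global field} is a finite extension of $\mathbb Q$ or of $\mathbb F_p(x)$.
At each place $v$ of such a field we fix an absolute value $|\cdot|_v$
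satisfying the triangle inequality. The product formula states that
$\sum_vd_v\log|z|_v=0$ for $z\ne0$, with suitable weights $d_v>0$.

\subsection{A height function on an affine group}

\begin{lemma}[Affine reduction]
\label{lem:affine}
Some subgroup $H\le G$ of finite index acts on a global field $k$ by affine maps
$z\mapsto\alpha(h)z+\beta(h)$ in such a way that some $\alpha(h)$ has infinite
order and some element of $H$ acts as a nonzero translation.
\end{lemma}

\begin{proof}
By Groves and Breuillard~\cite{Groves,Breuillard}, a finitely generated solvable
group that is not virtually nilpotent has a subgroup $H$ of finite index with a
homomorphism into the affine group of a field whose image is not virtually
nilpotent. This image is not virtually abelian. Hence some multiplier $x$ has
infinite order, and some commutator is a translation by $b\ne0$.

Let $R$ be the ring generated by $b^{-1}$ and the coefficients
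$\alpha(u),\beta(u)$, $u\in\Sigma_H$. It suffices to map $R$ to a global field so
that $x$ keeps infinite order. In characteristic $p$, the element $x$ is
transcendental, and we divide $\mathbb F_p(x)[R]$ by a maximal ideal. In
characteristic zero we divide $\mathbb Q[R]$ by a maximal ideal. Any such ideal
works if $x$ is algebraic. Otherwise the morphism
$x:\operatorname{Spec}\mathbb Q[R]\to\mathbb A^1$ is dominant, and we choose a
closed point at which $x$ is an integer greater than one. In each case the
quotient is a global field by the Nullstellensatz.
\end{proof}

Let $S$ be the set of places $v$ for which $|\alpha(\cdot)|_v$ is not identically
one on $H$. It is finite because $H$ is finitely generated, and nonempty by
Kronecker's theorem. Define
\[
M_v(h):=\max\{1,|\alpha(h)|_v,|\beta(h)|_v\},
\qquad
\theta_v(h):=\frac{\max\{1,|\alpha(h)|_v\}}{M_v(h)}\in(0,1],
\]
and
\[
f(h):=\sum_{v\in S}d_v\log M_v(h).
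\]
For the lamplighter group over $\mathbb Z$, the function $f$ is proportional to
the length of the interval spanned by the lit lamps and the two endpoints of the
walk.

\begin{lemma}[Two-sided stability of the height]
\label{lem:height}
For $u\in\Sigma_H$ and $h\in H$,
\[
|f(uh)-f(h)|+|f(hu)-f(h)|\le C\sum_{v\in S}\theta_v(h).
\]
\end{lemma}

\begin{proof}
We have $\beta(hu)=\beta(h)+\alpha(h)\beta(u)$ and
$\beta(uh)=\alpha(u)\beta(h)+\beta(u)$. Since $\Sigma_H$ is finite and symmetric,
the ratios
\[
\frac{M_v(hu)}{M_v(h)}
\qquad\text{and}\qquad
\frac{M_v(uh)}{|\alpha(u)|_vM_v(h)}
\]
are bounded above and below. If $\theta_v(h)$ is small enough, all these maxima
are attained by the translation part, and both ratios are $1+O(\theta_v(h))$. So
their logarithms are always $O(\theta_v(h))$. Finally,
$\sum_{v\in S}d_v\log|\alpha(u)|_v=0$ by the product formula.
\end{proof}

\subsection{An anti-concentration estimate}

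\begin{proposition}[The translation part usually dominates]
\label{prop:theta}
For $v\in S$, $a\in T$ and $m\ge1$,
\[
\E\,\theta_v\bigl(\omega(a,U_m)\bigr)\le Cm^{-1/2}.
\]
\end{proposition}

\begin{proof}
Put $\vartheta(h):=1/\max\{1,|\beta(h)|_v\}$. Since
$\beta(h^{-1})=-\beta(h)/\alpha(h)$, we have
$\theta_v(h)\le\vartheta(h)+\vartheta(h^{-1})$. By \eqref{eq:cocycle} and the
symmetry of $\mu_m$, it suffices to bound $\E\,\vartheta(\omega(a,U_m))$ for
every $a$.

Choose $g_1\in H$ acting as translation by $b\ne0$, and $g_2\in H$ with
$|\alpha(g_2)|_v\ne1$. Choose $L$ with $|a^{-1}g_ia|\le L$ for $i=1,2$ and all
$a\in T$. Left multiplication by $\Sigma_H$ changes $\vartheta$ by a bounded
factor, so we may assume that $m=NL$ with $N\ge1$. We shall prove that
\begin{equation}
\Pp\bigl(|\beta(\omega(a,U_{NL}))|_v\le e^t\bigr)\le C(1+t)N^{-1/2},
\qquad t\ge0.
\label{eq:small}
\end{equation}
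Multiplying by $e^{1-t}$ and summing over integers $t\ge1$ then gives the
proposition.

\medskip
\noindent\textbf{Step 1. First passage for the multiplier.}

Let $\xi_1,\xi_2,\ldots$ be the products of consecutive blocks of $L$ steps, and
put
\[
a_i:=a\cdot U_{iL},\qquad w_i:=\omega(a,U_{iL}),\qquad V_i:=\log|\alpha(w_i)|_v.
\]
The chain $(a_i)$ is irreducible with uniform stationary law. The increments of
$V_i$ are bounded by a constant $A$. Their stationary mean is zero, because the
involution $(a,\xi)\mapsto(a\cdot\xi,\xi^{-1})$ changes their sign. Solving the
Poisson equation gives $\psi:T\to\R$ such that $V_i+\psi(a_i)$ is a martingale.

Let $p:=\min_{x\in B(L)}\mu_L(x)$. The outcome $\xi_i=a_{i-1}^{-1}g_2a_{i-1}$ has
conditional probability at least $p$ and moves the martingale by
$\log|\alpha(g_2)|_v$. Its conditional variances are therefore bounded below.

Let $\tau$ be the time needed for $V_i$ to rise by $x\ge0$ above its starting
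value. From any starting coset,
\begin{equation}
\Pp(\tau\ge l)\le C(1+x)l^{-1/2},\qquad l>0.
\label{eq:passage}
\end{equation}
Indeed, for $l\ge1$ center the martingale at its starting value and stop it on
leaving $(-\sqrt l,\,x+2\|\psi\|_\infty)$. By optional stopping, it exits
downwards with probability at most $C(1+x)/\sqrt l$, and the mean exit time is at
most $C(1+x)\sqrt l$. Markov's inequality gives \eqref{eq:passage}.

\medskip
\noindent\textbf{Step 2. Independent bits in the translation part.}

Generate the blocks as follows. Mark each block independently with probability
$p$. A marked block equals $e$ or $a_{i-1}^{-1}g_1a_{i-1}$ according to an
independent fair bit $\zeta_i\in\{0,1\}$. An unmarked block is drawn from the
residual law, so that its overall conditional law is $\mu_L$.

A marked block changes neither the coset nor the multiplier. Hence the
\emph{skeleton}, consisting of the marks and the unmarked blocks, is independent
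of the bits and determines all $a_i$ and $\alpha(w_i)$. Moreover,
\begin{equation}
\beta(w_N)=\beta_*+\sum_{i\le N\text{ marked}}\zeta_i\,b\,\alpha(w_{i-1}),
\label{eq:bits}
\end{equation}
where $\beta_*$ depends only on the skeleton.

Fix $A'\ge A+\log4$ with $|b|_ve^{A'}\ge4$. Put $\tau_0:=0$ and, for $j\ge1$,
\[
\tau_j:=\min\{i:V_i\ge t+jA'\},
\qquad
I_j:=\1_{\{\text{block }\tau_j+1\text{ is marked}\}}.
\]
The times $\tau_j$ are almost surely finite and strictly increasing. Let
$J:=\max\{j:\tau_j<N\}$.

The coefficients $b\alpha(w_{\tau_j})$, $j\ge1$, have absolute value at least
$4e^t$, and these values grow by a factor of at least $4$ with $j$. Consider the
bits $\zeta_{\tau_j+1}$ with $1\le j\le J$ and $I_j=1$. With all other variables
fixed, two different assignments of these bits give values of \eqref{eq:bits} at
distance at least $\frac23\cdot4e^t>2e^t$. Therefore
\begin{equation}
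\Pp\bigl(|\beta(w_N)|_v\le e^t\mid\text{skeleton}\bigr)\le2^{-(I_1+\cdots+I_J)}.
\label{eq:given}
\end{equation}

\medskip
\noindent\textbf{Step 3. Averaging over the skeleton.}

On $\{J=j\}$, some $i\in\{0,\ldots,j\}$ satisfies
$\tau_{i+1}-\tau_i\ge N/(j+1)$. For this $i$, discard the factor $2^{-I_i}$ if it
is present. Each remaining factor $2^{-I_l}$ is determined by time $\tau_{l+1}$
and has conditional mean $1-p/2$ at time $\tau_l$. The strong Markov property
and \eqref{eq:passage} thus bound the expectation of the right side of
\eqref{eq:given} by
\[
\sum_{j\ge0}(j+1)\Bigl(1-\frac p2\Bigr)^{j-1}C(1+t)\sqrt{\frac{j+1}N}
\le C(1+t)N^{-1/2}.
\]
This is \eqref{eq:small}.
\end{proof}

\subsection{Proof of the solvable case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $F(y):=\sum_{a\in T}f(\omega(a,y))$. By \eqref{eq:shift} and
Lemma~\ref{lem:height}, $|\Delta F|\le C\sum_{a,v}\theta_v(\omega(a,W))$. Since
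$\theta_v\le1$, Proposition~\ref{prop:theta} gives
\begin{equation}
\E|\Delta F|+\E[(\Delta F)^2]\le Cn^{-1/2}.
\label{eq:solv-energy}
\end{equation}

To bound $\Dev_n(F)$ from below, consider the vector
$\bigl(\log|\alpha(\omega(a,U_i))|_v\bigr)_{a\in T,\,v\in S}$. It is an additive
functional of a finite irreducible Markov chain, namely the permutation of $T$
induced by $U_i$ together with the next step. As in Step~1, it has stationary
mean zero, and each coordinate has positive asymptotic variance. By the
functional central limit theorem it rescales to a centered Brownian motion,
possibly with singular covariance, none of whose coordinates vanishes.

We have $F(U_n)\ge d_v\log|\alpha(\omega(a,U_n))|_v$ for each $a$ and $v$. So
$\mu_n(F\ge2\sqrt n)\ge c$ for large $n$. On the other hand,
\[
M_v(\omega(a,U_n))\le Cn\max_{0\le i\le n}|\alpha(\omega(a,U_i))|_v.
\]
A centered Brownian motion stays in any given neighborhood of zero up to time
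one with positive probability. Hence $\mu_n(F\le\sqrt n)\ge c$ for large $n$, and
$\Dev_n(F)\ge c\sqrt n$.

Now \eqref{eq:test} and \eqref{eq:solv-energy} give $\Phi_n\le C/n$ and
$\Gap(\tP_n)\le Cn^{-3/2}$. The lower bounds are in
Proposition~\ref{prop:universal}.
\end{proof}

\section{Upper bounds in the non-solvable linear case}
\label{sec:linear}

Assume that $G$ has a representation whose image is not virtually solvable.

\subsection{Arithmetic reduction and length functions}

A finitely generated linear group that is not virtually solvable has a subgroup
of finite index with a representation over a global field $k$ whose image is
not virtually solvable~\cite[Section~3]{BG}. After a finite extension of $k$,
the same holds for some absolutely irreducible composition factor. The Zariski
closure of its image has reductive identity component. Passing again to finite
index and extending $k$, we obtain a subgroup $H\le G$ of finite index and a
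representation
\[
\rho:H\to\GL_d(k),\qquad\Gamma:=\rho(H),
\]
such that $\Gamma$ is not virtually solvable and its Zariski closure $\mathbf G$
is connected, reductive and split over $k$. Choose a finite set $S$ of places,
containing the archimedean ones, with $\Gamma\subset\GL_d(\mathcal O_S)$. We use
the notation of Section~\ref{subsec:index} and abbreviate
$\bar\omega:=\rho\circ\omega$.

On vector spaces over a completion $k_v$ we use Euclidean or Hermitian norms at
archimedean places and maximum norms otherwise. Singular values
$\sigma_1\ge\sigma_2\ge\cdots$ are defined by the Cartan decomposition, so that
$\|\wedge^ig\|=\sigma_1(g)\cdots\sigma_i(g)$. In dimension one we put
$\sigma_2:=0$. For $g\in\Gamma$, let $\kappa(g)\in\R^{S\times\{1,\ldots,d\}}$
list the logarithms of its singular values at all places of $S$, and let
$|\kappa(g)|$ be the Euclidean length of this vector.

We use three standard facts. First, $\Gamma$ acts isometrically on the product
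of the symmetric spaces and extended Bruhat--Tits buildings of the groups
$\GL_d(k_v)$, $v\in S$. This is a CAT(0) space~\cite{BH}, with a base point $o$
such that $\operatorname{dist}(o,go)=|\kappa(g)|$. Second, $\mathcal O_S$ is
discrete in $\prod_{v\in S}k_v$, so a packing argument gives
\begin{equation}
\#\{g\in\Gamma:\|g\|_v\le e^r\text{ for all }v\in S\}\le Ce^{Cr},\qquad r\ge0.
\label{eq:count}
\end{equation}
Third, there is $\varrho\in(0,1)$ such that
\begin{equation}
\max_{a\in T}\ \sup_{z\in\Gamma}\Pp(\bar\omega(a,U_m)=z)\le q\varrho^m.
\label{eq:kesten}
\end{equation}
Indeed, $(\bar\omega(a,U_m),a\cdot U_m)$ is a symmetric random walk on a
connected graph with vertex set $\Gamma\times T$, on which $\Gamma$ acts freely
with finitely many orbits. The group $\Gamma$ contains a nonabelian free
subgroup~\cite{Tits}. The graph is therefore nonamenable, and Kesten's
criterion~\cite[Sections~10 and~12]{Woess} shows that its Markov operator has
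norm less than one.

\begin{lemma}[Length functions]
\label{lem:lengths}
There are finitely many representations $\pi_j$, $j\in\mathcal J$, of $\Gamma$
over local fields, and integers $r_j\ge1$, such that the subadditive functions
$\ell_j(g):=r_j^{-1}\log\|\pi_j(g)\|$ have the following properties.
\begin{enumerate}
\item[(a)] The set $\mathcal J$ is a union of sets $\mathcal J(v,i)$, with
$v\in S$ and $1\le i\le d$, and uniformly in $g\in\Gamma$,
\[
\log\|\wedge^ig\|_v=\max_{j\in\mathcal J(v,i)}\ell_j(g)+O(1).
\]
\item[(b)] There are $\lambda_j\in\R$ and $\gamma>0$ such that, for every
$\eps>0$ and $a\in T$, the matrix $g=\bar\omega(a,U_m)$ satisfies
\[
|\ell_j(g)-m\lambda_j|\le\eps m,
\qquad
\sigma_2(\pi_j(g))\le e^{-\gamma m}\sigma_1(\pi_j(g))
\qquad(j\in\mathcal J)
\]
with probability at least $1-C_\eps e^{-c_\eps m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A linear action is \emph{strongly irreducible} if it preserves no finite union of
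proper nonzero subspaces. It is \emph{proximal} if some element has a simple
eigenvalue whose modulus is strictly larger than that of all others. We use the
following results, valid over every local field.
\begin{itemize}
\item If $\Gamma$ acts strongly irreducibly on $V$, there are $r\ge1$ and a
strongly irreducible proximal representation $\pi$ of $\Gamma$ with
$\|\pi(g)\|\asymp\|g\|_V^r$ on $\Gamma$~\cite[Lemma~4.36]{BQ}.
\item Consider a product of $l$ i.i.d.\ matrices whose law has an exponential
moment and whose support generates a strongly irreducible proximal semigroup.
Its top Lyapunov exponent is simple (Guivarc'h--Raugi). For each $\eps>0$, its
log-norm differs from $l$ times that exponent by more than $\eps l$ with
exponentially small probability (Le Page). See~\cite[Chapters~10, 13
and~14]{BQ}.
\end{itemize}

For (a), let $\mathcal J(v,i)$ index the composition factors of $\wedge^ik_v^d$
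under $\mathbf G$. Each is strongly irreducible under $\Gamma$, since every
subgroup of finite index in $\Gamma$ is Zariski dense in $\mathbf G$. By the
Cartan decomposition, every $g\in\mathbf G(k_v)$ lies in a fixed split torus up
to left and right factors from a compact set. The weights of this torus on
$\wedge^ik_v^d$ are its weights on the composition factors. So
$\|\wedge^ig\|_v$ is comparable to the largest norm of $g$ on a factor. Apply the
first result to each factor.

For (b), let $t_0<t_1<\cdots$ be the times $i$ at which $aU_i\in H$. The gaps
between them are i.i.d.\ with mean $q$, and both they and $t_0$ have exponential
tails. The increments of the walk between these times are i.i.d.\ in $H$. Their
law has an exponential moment, and its support generates $H$ as a semigroup.

Let $U'_l$ be the product of the first $l$ increments. The second result applies
to $\pi_j\rho(U'_l)$. The upper large deviation bound for
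$\log\|\wedge^2\pi_j\rho(U'_l)\|$ follows from subadditivity over long blocks and
Cram\'er's bound. Since $\sigma_2/\sigma_1=\|\wedge^2\cdot\|/\|\cdot\|^2$, both
assertions hold for $\rho(U'_l)$, with suitable rates.

Take $l:=\lfloor m/q\rfloor$. For each $\delta>0$ we have
$t_0+|t_l-m|\le\delta m$ outside an event of exponentially small probability.
Then $\omega(a,U_m)$ is obtained from $U'_l$ by at most $\delta m$ left and right
multiplications by elements of $\Sigma_H$. Each of these changes the logarithms
of the singular values by $O(1)$. Taking $\delta$ small proves (b).
\end{proof}

\subsection{The random set of middle factors}

Put $m:=\lfloor(n-1)/3\rfloor$, and let $\eps\in(0,1)$ be a constant chosen
below. For $y\in\Gamma$ and $t,t'\in\R^{\mathcal J}$, let $\cM(y;t,t')$ be the
set of $z\in\Gamma$ for which there are $g,h\in\Gamma$ with $y=gzh$ and
\begin{equation}
\ell_j(g)\le m\lambda_j+t_j,\qquad
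\ell_j(z)\le m\lambda_j+2\eps m,\qquad
\ell_j(h)\le m\lambda_j+t'_j
\qquad(j\in\mathcal J).
\label{eq:thresholds}
\end{equation}
This set is finite by Lemma~\ref{lem:lengths}(a) and \eqref{eq:count}.

Fix a smooth function $\varphi\ge0$ supported in $[3,4]$ with $\int\varphi^2=1$.
Let all coordinates of $t$ and $t'$ be independent with density
$x\mapsto(\eps m)^{-1}\varphi(x/(\eps m))^2$, and let $Q_y$ be the law of
$\cM(y;t,t')$. It is a probability vector indexed by the finite subsets of
$\Gamma$. For $y\in G$, define the unit vector
\[
\Psi(y):=\Bigl(\frac1q\sum_{a\in T}Q_{\bar\omega(a,y)}\Bigr)^{1/2}\in\ell^2,
\]
where the square root is taken coordinatewise.

\begin{proposition}[A slow statistic]
\label{prop:slow}
For a suitable $\eps$, and for an independent copy $W'$ of $W$,
\begin{align}
\E\|\Psi(Y_i)-\Psi(W)\|_2^2&\le Cn^{-2}
\qquad(i=0,1,\ n\text{ large}),\label{eq:stable}\\
\lim_{n\to\infty}\E\langle\Psi(W),\Psi(W')\rangle&=0.\label{eq:spread}
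\end{align}
\end{proposition}

We first show how this gives the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By \eqref{eq:spread}, $\E\Psi(W)\to0$ in $\ell^2$. By \eqref{eq:stable}, also
$\E\Psi(Y_0)\to0$. Apply the definition of the gap to each coordinate of $\Psi$
and sum:
\[
\Gap(\tP_n)\bigl(1-\|\E\Psi(Y_0)\|_2^2\bigr)
\le\tfrac12\E\|\Psi(Y_1)-\Psi(Y_0)\|_2^2\le Cn^{-2}.
\]
Thus $\Gap(\tP_n)\le Cn^{-2}$, and \eqref{eq:cheeger} gives $\Phi_n\le C/n$.
Proposition~\ref{prop:universal} supplies the matching lower bounds.
\end{proof}

\subsection{Stability and separation of the middle factors}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
The constants $C_1,C_2$ and those implied in Step~1 do not depend on $\eps$.
Throughout, $n$ is large in terms of $\eps$.

Split the word defining $W$ into pieces of lengths $m$, $m$ and $n-1-2m$. For
each $a\in T$, \eqref{eq:cocycle} gives a corresponding factorization
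\[
w:=\bar\omega(a,W)=g_*z_*h_*.
\]
Call the word \emph{good} if the following hold for every $a$ and $j$:
\begin{itemize}
\item $\ell_j(g_*)$, $\ell_j(z_*)$ and $\ell_j(h_*)$ are within $2\eps m$ of
$m\lambda_j$;
\item $\ell_j(w)$ is within $4\eps m$ of $3m\lambda_j$;
\item $\pi_j(g_*)$ and $\pi_j(h_*)$ satisfy $\sigma_2\le e^{-\gamma m}\sigma_1$.
\end{itemize}
By Lemma~\ref{lem:lengths}(b), the word is good outside an event of exponentially
small probability. In Steps~1--3 we fix a good word and $a\in T$.

\medskip
\noindent\textbf{Step 1. All plausible factorizations are close to the true one.}

Call $(g,z,h)\in\Gamma^3$ \emph{plausible} if $w=gzh$ and
$\ell_j(g),\ell_j(z),\ell_j(h)\le m\lambda_j+5\eps m$ for all $j$. The triple
$(g_*,z_*,h_*)$ is plausible. For any plausible triple, subadditivity shows that
each of the three lengths is also at least $m\lambda_j-14\eps m$. Define a vector
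$\kappa^0$ by
\[
\kappa^0_{v,1}+\cdots+\kappa^0_{v,i}=\max_{j\in\mathcal J(v,i)}\lambda_j.
\]
By Lemma~\ref{lem:lengths}(a), each of $\kappa(g),\kappa(z),\kappa(h)$ equals
$m\kappa^0+O(\eps m)$, while $\kappa(w)=3m\kappa^0+O(\eps m)$. Thus the points
$o,go,gzo,wo$ have consecutive distances $m|\kappa^0|+O(\eps m)$, and the first
and last are at distance $3m|\kappa^0|+O(\eps m)$.

Let $p_s$ be the point at fraction $s$ of the geodesic from $o$ to $wo$. The
CAT(0) inequality states that
\[
\operatorname{dist}(x,p_s)^2\le(1-s)\operatorname{dist}(x,o)^2
+s\operatorname{dist}(x,wo)^2-s(1-s)\operatorname{dist}(o,wo)^2.
\]
For $(x,s)=(go,\frac13)$ and $(x,s)=(gzo,\frac23)$ the leading terms cancel, and
the right side is at most $O(\eps m^2)$. The same applies to $(g_*,z_*,h_*)$.
Since $gz=wh^{-1}$, we conclude that
\begin{equation}
g\in g_*\cB,\qquad h\in\cB h_*,\qquad z\in\cB z_*\cB,
\label{eq:local}
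\end{equation}
where $\cB:=\{x\in\Gamma:|\kappa(x)|\le C_1\sqrt\eps\,m\}$ is a symmetric set. By
\eqref{eq:count} and Lemma~\ref{lem:lengths}(a),
\[
|\cB|\le e^{C_2\sqrt\eps\,m},
\qquad
\|\pi_j(x)\|\le e^{C_2\sqrt\eps\,m}\quad(x\in\cB,\ j\in\mathcal J).
\]
We now fix $\eps$ so that $8C_2\sqrt\eps\le\min\{\gamma,\log(1/\varrho)\}$. There
are then at most $|\cB|^2\le e^{\gamma m/4}$ plausible triples.

\medskip
\noindent\textbf{Step 2. A generator shifts all plausible lengths by the same
amount.}

Let $u\in\rho(\Sigma_H)$. We claim that there is $\delta\in\R^{\mathcal J}$ with
$|\delta|\le C$ such that
\begin{equation}
|\ell_j(ug)-\ell_j(g)-\delta_j|\le e^{-\gamma m/2}
\label{eq:common}
\end{equation}
for every $j$ and every plausible $(g,z,h)$.

Write $\pi_j(g_*)=R+E$, where $R$ has rank one and
$\|E\|\le e^{-\gamma m}\|\pi_j(g_*)\|$. Let $\xi$ be a unit vector spanning the
image of $R$. By \eqref{eq:local}, $g=g_*x$ with $x\in\cB$, and so
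\[
\|E\pi_j(x)\|
\le e^{-\gamma m}\|\pi_j(g)\|\,\|\pi_j(x^{-1})\|\,\|\pi_j(x)\|
\le e^{-3\gamma m/4}\|\pi_j(g)\|.
\]
The image of $R\pi_j(x)$ is still spanned by $\xi$, whence
\[
\|\pi_j(u)R\pi_j(x)\|=\|\pi_j(u)\xi\|\,\|R\pi_j(x)\|.
\]
This proves \eqref{eq:common} with $\delta_j:=r_j^{-1}\log\|\pi_j(u)\xi\|$. The
transposed argument, applied to $\pi_j(h_*)$, gives the corresponding statement
for $\ell_j(hu)-\ell_j(h)$.

\medskip
\noindent\textbf{Step 3. Absorbing the shift in the thresholds.}

We compare $\cM(uw;t,t')$ with $\cM(w;t-\delta,t')$. The factorizations of $uw$
are exactly the triples $(ug,z,h)$ with $w=gzh$. The random thresholds lie in
$[3\eps m,4\eps m]$, so every triple $(g,z,h)$ contributing to either set is
plausible. By \eqref{eq:common}, the two sets coincide unless
\[
|t_j-(\ell_j(ug)-m\lambda_j)|\le e^{-\gamma m/2}
\]
for some $j$ and some plausible triple. This event has probability at most
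$Ce^{-\gamma m/4}$.

Let $f$ be the joint density of $(t,t')$. The gradient of $\sqrt f$ has $L^2$
norm at most $C/(\eps m)$. So the laws of $(t-\delta,t')$ and $(t,t')$ are at
Hellinger distance at most $C/(\eps m)$. The Hellinger distance does not increase
under a measurable map, and its square is at most twice the total variation
distance. Therefore
\[
\bigl\|\sqrt{Q_{uw}}-\sqrt{Q_w}\bigr\|_2^2\le Cn^{-2}.
\]
The same bound holds with $wu$ in place of $uw$.

The squared Hellinger distance is jointly convex. By \eqref{eq:shift}, it follows
that $\|\Psi(Y_i)-\Psi(W)\|_2^2\le Cn^{-2}$ for $i=0,1$ whenever the word is
good. This quantity never exceeds $2$, so \eqref{eq:stable} follows.

\medskip
\noindent\textbf{Step 4. Independent windows have different middle factors.}

For a good word, $(g_*,z_*,h_*)$ satisfies \eqref{eq:thresholds} for all possible
values of the random thresholds. Together with \eqref{eq:local}, this shows that
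$Q_w$ is supported on nonempty subsets of $\cB z_*\cB$.

Suppose that the words defining $W$ and $W'$ are both good. Then $\Psi(W)$ and
$\Psi(W')$ are orthogonal unless the true middle factors satisfy
$z'_*\in\cB^2z_*\cB^2$ for some pair of representatives $a,a'\in T$. Condition on
the first word and on the first piece of the second. By \eqref{eq:kesten}, this
event has probability at most
\[
q^3|\cB|^4\varrho^m\le q^3\varrho^{m/2}.
\]
This proves \eqref{eq:spread}.
\end{proof}

\section{The general classification problem}
\label{sec:general}

\subsection{What is proved for linear and solvable groups}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Theorem~\ref{thm:poincare} shows that (a) implies (b), and \eqref{eq:endpoint}
shows that (b) implies (c). If (a) fails, part~(ii) or~(iii) of
Theorem~\ref{thm:main} gives $\Gap(\tP_n)\le Cn^{-3/2}$, so (c) fails.
\end{proof}

The same argument shows that the inequality improves itself in this class. If
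$n^{3/2}\Gap(\tP_n)$ is unbounded for one admissible measure, then
$\Gap(\tP_n)=\Theta(n^{-1})$ for every admissible measure on $G$.

\subsection{The role of the hypotheses}

Symmetry cannot simply be dropped from part~(i). Let $\xi_i$ be independent and
uniform on $\{-1,0,1\}$. In the nilpotent group of $4\times4$ upper unitriangular
integer matrices, put
\[
X_i:=I+|\xi_i|(E_{12}+E_{34})+\xi_iE_{23}.
\]
The $(1,4)$ entry of $Y_0$ is $\sum_j\xi_jL_jR_j$, where $L_j$ and $R_j$ count the
nonzero entries of the window before and after position $j$. Conditioning on
$(|\xi_i|)$ shows that its variance has order $n^5$. A shift changes each weight
$L_jR_j$ by $O(n)$, so its energy is $O(n^3)$. The gap therefore has order
$n^{-2}$.

Two questions remain open. The first is the exact order of the gap in
part~(ii). We expect $n^{-3/2}$ for the lamplighter group over $\mathbb Z$, but
have proved only the upper bound. The second is whether
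Corollary~\ref{cor:char} holds for every infinite finitely generated group. Both
of our slow statistics are built from representations over global fields, so
groups of intermediate growth would require a different construction.

\begin{thebibliography}{99}

\bibitem{BBBC} D.~Bakry, F.~Baudoin, M.~Bonnefont and D.~Chafa\"i.
On gradient bounds for the heat kernel on the Heisenberg group.
\emph{J. Funct. Anal.} 255 (2008).

\bibitem{BQ} Y.~Benoist and J.-F.~Quint.
\emph{Random Walks on Reductive Groups}. Springer, 2016.

\bibitem{Breuillard} E.~Breuillard.
On uniform exponential growth for solvable groups.
\emph{Pure Appl. Math. Q.} 3 (2007).

\bibitem{BG} E.~Breuillard and T.~Gelander.
Uniform independence in linear groups. \emph{Invent. Math.} 173 (2008).

\bibitem{BH} M.~Bridson and A.~Haefliger.
\emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{DM} B.~Driver and T.~Melcher.
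Hypoelliptic heat kernel inequalities on the Heisenberg group.
\emph{J. Funct. Anal.} 221 (2005).

\bibitem{GS} M.~Goldstein and W.~Schlag.
H\"older continuity of the integrated density of states for quasi-periodic
Schr\"odinger equations and averages of shifts of subharmonic functions.
\emph{Ann. of Math.} 154 (2001).

\bibitem{Groves} J.~R.~J.~Groves.
Soluble groups with every proper quotient polycyclic.
\emph{Illinois J. Math.} 22 (1978).

\bibitem{HSC} W.~Hebisch and L.~Saloff-Coste.
Gaussian estimates for Markov chains and random walks on groups.
\emph{Ann. Probab.} 21 (1993).

\bibitem{HZ} W.~Hebisch and B.~Zegarli\'nski.
Coercive inequalities on metric measure spaces.
\emph{J. Funct. Anal.} 258 (2010).

\bibitem{KM} A.~Karlsson and G.~Margulis.
A multiplicative ergodic theorem and nonpositively curved spaces.
\emph{Comm. Math. Phys.} 208 (1999).

\bibitem{LP} D.~Levin and Y.~Peres.
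\emph{Markov Chains and Mixing Times}, second edition.
American Mathematical Society, 2017.

\bibitem{Melcher} T.~Melcher.
Hypoelliptic heat kernel inequalities on Lie groups.
\emph{Stochastic Process. Appl.} 118 (2008).

\bibitem{MY} T.~Meyerovitch and A.~Yadin.
Harmonic functions of linear growth on solvable groups.
\emph{Israel J. Math.} 216 (2016).

\bibitem{PS} F.~Pedrotti and J.~Salez.
The local product condition implies cutoff. arXiv:2607.05345, 2026.

\bibitem{Sokal} A.~Sokal.
Monte Carlo methods for the self-avoiding walk. arXiv:hep-lat/9405016, 1994.

\bibitem{Tits} J.~Tits.
Free subgroups in linear groups. \emph{J. Algebra} 20 (1972).

\bibitem{Woess} W.~Woess.
\emph{Random Walks on Infinite Graphs and Groups}.
Cambridge University Press, 2000.

\bibitem{XXZ} Y.~Xiang, Y.~Xin and Z.~Zhang.
Conditionally resampled sliding-window count kernels: spectral-gap bounds and
Poincar\'e inequalities. arXiv preprint, August 2026.

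\end{thebibliography}

\end{document}
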